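# The Learning Curve and the Capacity of Tree Structured Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Jaakkola fit tree structured potential games to observed equilibria and asked how generalization depends on the number of samples. We give a sharp worst-case answer for games with additive contexts and learners that output a tree. Accuracy is the fraction of players whose action in a fresh equilibrium is their unique best response in the learned game. With $n$ players, a fixed number $q$ of strategies, and $M=\Theta(\log n)$ samples, any game that fits the sample has expected accuracy at least $n^{-2/M}-o(1)$. We prove that no learner can improve on this curve by more than a term that vanishes as $q$ grows. Already for $q=2$, error $\epsilon$ takes $(2+o(1))\ln n/\epsilon$ samples, as $n\to\infty$ and then $\epsilon\to0$. We also study how many uniformly random profiles a tree game without contexts can fit exactly. For fixed $q$, this number is $(2-o(1))\log_q n$ if and only if $q$ is a perfect square.

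## 1 Introduction

The equilibria of a potential game [2] are the local maxima of a single function. When the interactions follow a sparse graph [3], each observed equilibrium places a few local constraints on every player, and one can try to learn the game from these constraints. Garg and Jaakkola [1] developed this idea for trees. They studied the hardness of the resulting max-margin problem, gave a dual decomposition method for it, and applied the method to voting records. Their evaluation was qualitative, and they left open how generalization depends on the number of observed equilibria.

Statistical guarantees are known for related problems. Honorio and Ortiz [4] and Honorio [5] analyze maximum likelihood estimation of graphical games. Ghoshal and Honorio [6; 7] study recovery of the set of equilibria. For polymatrix games with $n$ players, $q$ strategies and degree $d$, they show that $\Omega(d\log(nq))$ samples are necessary, and that $O(q^4d^4\log(nd))$ suffice under additional conditions. These results give orders of growth. They do not determine the accuracy available at a given sample size, or whether a better estimator could outperform the constraints of [1].

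We determine that accuracy in the worst case, averaging over players as the objective of [1] does. A tree takes about $n\ln n$ nats to describe, and $M$ samples give $nM$ individual decisions, which suggests accuracy $n^{-1/M}$. The correct curve, for large $q$, is $n^{-2/M}$. The reason is that a false edge can mislead both of its endpoints on the same examples, so it does twice the damage for the same chance of being detected. The guarantee follows from standard tools. Our main contribution is the matching lower bound, which holds for every learner that outputs a tree, on data generated by the best response process of [1].

We then ask when an exact fit is evidence of anything. Without contexts, a tree game can fit about $2\log_q n$ profiles of pure noise if $q$ is a perfect square, and a constant factor fewer otherwise. For binary players the number is about $\log_2 n$. Squares appear because, near the limit, the best response rules must satisfy the identity that defines central groupoids [8; 9].

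## 2 Setting

There are $n\ge2$ players, each with a strategy set $\mathcal Y$ of size $q\ge2$. A context $x$ assigns a function $x_i:\mathcal Y\to\mathbb R$ to each player. As in Theorem 1 of [1], a game consists of a tree $T$ on $[n]$ and parameters $\theta$, with potential

$$f(y;x,T,\theta)=\sum_{ij\in T}\theta_{ij}(y_i,y_j)+\sum_i\theta_i(y_i)+\sum_i x_i(y_i).$$

Edge potentials may be zero, so forests are included.

The game *explains* player $i$ in an example $(x,y)$ if $y_i$ is the unique best response to $y_{-i}$ in context $x$. It *fits* a sample if it explains every player in every example. Any solution of the max-margin constraints of [1] fits the sample. When the contexts are zero, the converse holds after rescaling $\theta$. The *accuracy* of a game under a distribution $\mathcal D$ is

$$A_{\mathcal D}(T,\theta)=\frac1n\sum_{i=1}^n\Pr_{(x,y)\sim\mathcal D}\big[(T,\theta)\text{ explains } i\big].$$

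The data model of [1] draws a context and an initial profile, which we take to be uniform. Uniformly chosen players then switch to a uniformly chosen best response, whenever this is a strict improvement, until an equilibrium is reached. We call $\mathcal D$ *realizable* if it arises in this way from some tree game, and every unilateral deviation from every outcome lowers the potential by at least 1.

A *learner* maps a sample $S\sim\mathcal D^M$ to a tree game. It may be randomized and may take unlimited time. The minimax accuracy is

$$A^*(n,M,q)=\sup_{\text{learners } \mathcal L}\ \inf_{\mathcal D\text{ realizable}}\ \mathbb E\,A_{\mathcal D}(\mathcal L(S)).$$

Unless stated otherwise, $q$ is fixed and $n\to\infty$. "With high probability" means with probability tending to 1. All proofs appear in the Supplementary.

## 3 The Learning Curve

We begin with a guarantee that needs no bound on degrees or weights. Its proof uses symmetrization with a long ghost sample, an idea of Shawe-Taylor, Anthony and Biggs [10].

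**Theorem 1.** *For every distribution $\mathcal D$ and every $M\ge2$,*

$$\mathbb E_{S\sim\mathcal D^M}\Big[\inf_{(T,\theta)\text{ fits }S}A_{\mathcal D}(T,\theta)\Big]\ \ge\ \big(nM(2qM^2)^{q^2}\big)^{-2/M}-\frac5M,$$

*where the infimum over an empty set is 1. In particular, $A^*(n,\lfloor\kappa\ln n\rfloor,q)\ge e^{-2/\kappa}-o(1)$ for all fixed $\kappa>0$ and $q$.*

### 3.1 A matching lower bound

No point of this curve can be improved uniformly in $q$.

**Theorem 2.** *For all $\kappa,\delta>0$ there is $q_0$ such that, for every fixed $q\ge q_0$,*

$$\limsup_{n\to\infty}A^*(n,\lfloor\kappa\ln n\rfloor,q)\le e^{-2/\kappa}+\delta .$$

The hard games are disjoint paths, obtained by joining layers of players with random matchings. For a distribution $\mu$ on a finite product set with positive marginals $\mu_1,\mu_2$, let

$$\chi(\mu)=\sum_{a,b}\frac{\mu(a,b)^2}{\mu_1(a)\mu_2(b)}.$$

This quantity controls how long a matching stays hidden.

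**Lemma 1.** *Let $\pi$ be a uniform permutation of $[m]$. Given $\pi$, let the pairs $(U_i,W_{\pi(i)})$ be independent with law $\mu^{\otimes M}$. If $\chi(\mu)^M=o(m)$, then any set of $O(m)$ pairs, chosen using $(U,W)$ and independent randomness, contains $o(m)$ pairs $(i,\pi(i))$ in expectation.*

This is the broken sample, or database alignment, model. We use the cycle expansion from that literature [11; 12; 13]. Passing from a second moment bound to the impossibility of partial recovery is also an established approach (e.g., [14]).

Hiding the edges does not by itself prove Theorem 2. False neighbors still carry useful information, and a learner may give some players many neighbors at the expense of others. We design the game so that a player with $d$ false neighbors has accuracy at most about $(d-1)e^{-2/\kappa}$. On a tree, the average of $d-1$ is below 1.

### 3.2 Binary players

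In the high accuracy regime, two strategies already force the constant 2.

**Theorem 3.** *For every fixed $\kappa\ge300$,*

$$\frac2\kappa\Big(1-\frac7{\sqrt\kappa}\Big)-o(1)\ \le\ 1-A^*(n,\lfloor\kappa\ln n\rfloor,2)\ \le\ \frac2\kappa+o(1).$$

The hard instance is the best-shot public goods game [15] on paths, with contexts that dictate the actions of some players. Each context has a unique equilibrium, so equilibrium selection plays no role.

The proofs of Theorems 1–3 never require the two endpoints of a learned edge to share their parameters. The same bounds therefore hold for the larger class of games searched in Phase 1 of the algorithm of [1].

## 4 Games without Contexts

The models fitted to voting data in [1] have $x=0$. We now turn to this case.

### 4.1 Beating random guessing

By Theorem 1, $(2+\epsilon)\log_q n$ samples guarantee an accuracy bounded above the chance level $1/q$. When $q$ is a square, this threshold is sharp even without contexts.

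**Theorem 4.** *Let $q$ be a perfect square, and suppose $2\log_q n-M\to\infty$. For every learner there is a realizable distribution with $x=0$ on which its expected accuracy is at most $1/q+o(1)$.*

### 4.2 Fitting pure noise

Let $y^1,y^2,\ldots$ be independent uniform profiles. The *capacity* $C_{n,q}$ is the largest $M$ for which some tree game fits $y^1,\ldots,y^M$ with $x=0$. This is the analogue of storage capacity for perceptrons and associative memories [16; 17], with the tree also chosen after seeing the data. Up to this sample size, the hinge loss of [1] can be made zero although no game has accuracy above $1/q$.

**Theorem 5.** *Fix $q\ge2$, and let $p=\lfloor q/\lceil\sqrt q\rceil\rfloor/q$. With high probability, $C_{n,q}\ge\log_{1/p}(n/\ln n)-O(1)$, and the following hold.*

*(a) If $q$ is a perfect square, then $C_{n,q}=2\log_q(n/\ln n)+O(1)$.*

*(b) If $q$ is not a perfect square, then $C_{n,q}\le\big(2-\frac1{2q^3\ln q}\big)\log_q n$.*

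*(c) If $q=2$, then $C_{n,2}=(1+o(1))\log_2 n$.*

The $O(1)$ terms depend on $q$. Since $\ln q/\ln(1/p)=2-O(1/(\sqrt q\ln q))$, the deficit at non-squares tends to zero as $q$ grows.

For the lower bound, we split each action into two digits. A player's record then becomes an edge between two digit strings, and an Euler trail arranges the players in a path, much as in sequence assembly [18]. We obtain the degree parities needed for the trail by letting players split their actions in different ways.

For the upper bound, a fitting tree has few leaves, so it consists mostly of long paths. Along these paths, almost all triples of consecutive best response rules must satisfy

$$g_0\big(g_{-1}(a,b),\,g_1(b,c)\big)=b\qquad\text{for all }a,b,c\in\mathcal Y. \tag{1}$$

When the three rules coincide, (1) defines a central groupoid, and finite central groupoids have square order [8; 9]. We adapt the matrix argument for that fact to rules that vary along the path.

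## Discussion

For per-player prediction with large strategy sets, the constraints of [1] are asymptotically minimax optimal among learners that output a tree. In the worst case, neither maximizing the margin nor exploiting the distribution over equilibria improves on an arbitrary feasible solution.

The results have limits. The lower bounds are asymptotic in $n$, so they give no numerical verdict on the small datasets of [1], and they do not cover predictors with dense dependencies. Theorem 1 concerns exact fits and does not provide an efficient way to find one. Three questions remain open: the full curve for each fixed $q$, the optimal constant for binary games without contexts, and the exact capacity constant for non-square $q\ge3$.

---

# Supplementary

### Theorem 1 (guarantee for every fitting game)

*Proof.* We use the standard fact that $K$ affine functions on $\mathbb R^P$ have at most $(K+1)^P$ positivity patterns. It follows from the VC bound for affine function spaces and Sauer's lemma [19].

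Put $B=(2qM^2)^{q^2}$ and $b=(nMB)^{-1/M}$. Fix a player $i$ and a degree $d\ge1$. Let $\mathcal H_d$ be the family of sets $\{(x,y): i\text{ is explained}\}$, over all games in which $i$ has degree $d$.

For a fixed neighborhood, absorb $\theta_i$ into one edge potential. Membership of an example is then decided by the positivity of $q-1$ affine functions of $dq^2$ parameters. Hence $\mathcal H_d$ induces at most $(nB)^d$ subsets of any $M+M^2$ examples.

Let $E_d$ be the event that some $H\in\mathcal H_d$ with $\mathcal D(H)<b^d-2/M$ contains all $M$ training examples. On $E_d$, fix such an $H$ and draw $M^2$ further examples. By Chebyshev's inequality, with probability at least $3/4$ at most $\mathcal D(H)M^2+M$ of them lie in $H$. In that case $H$ contains at most $b^dM^2$ of all $M+M^2$ examples.

Under a random ordering of these examples, a fixed subset of size at most $b^dM^2$ contains the first $M$ with probability at most $b^{dM}$. Exchangeability and a union bound give

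$$\Pr[E_d]\le\tfrac43(nB)^db^{dM}=\tfrac43M^{-d}.$$

Call $i$ bad if some $E_d$ occurs. This has probability at most $3/M$. Every fitting game, with degrees $d_i$, satisfies

$$A_{\mathcal D}\ \ge\ \frac1n\sum_i b^{d_i}-\frac2M-\frac{\#\text{bad players}}n .$$

The map $d\mapsto b^d$ is convex and decreasing, and the average degree is below 2. So the first term is at least $b^2$, and taking expectations proves the bound. For realizable $\mathcal D$ a fitting game always exists, which gives the statement about $A^*$. $\square$

### Lemma 1 (hidden matchings)

*Proof.* Let $\nu=o(m)$ be an integer with $\nu\ge\chi(\mu)^M$. Let $\mathbb Q$ be the law under which all $U_i$ and $W_j$ are independent with their given marginals. Let $\Lambda_\pi$ be the likelihood ratio of the data given $\pi$ with respect to $\mathbb Q$, and let $\bar\Lambda$ be its average over all permutations. Define the matrix

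$$K(a,b)=\frac{\mu^{\otimes M}(a,b)}{\sqrt{\mu_1^{\otimes M}(a)\,\mu_2^{\otimes M}(b)}} .$$

By Cauchy–Schwarz, the eigenvalues of $KK^\top$ lie in $[0,1]$. Their sum is $\chi(\mu)^M$. Summing out the variables around each cycle $c$ of $\pi^{-1}\sigma$ gives

$$\mathbb E_{\mathbb Q}[\Lambda_\pi\Lambda_\sigma]=\prod_c\operatorname{tr}\big((KK^\top)^{|c|}\big)\le\nu^{\operatorname{cyc}(\pi^{-1}\sigma)} .$$

Now draw $\sigma$ from the posterior of $\pi$, independently of $\pi$ given the data. Let $Z$ be the number of points where $\pi$ and $\sigma$ agree. The joint density of $(\pi,\sigma,U,W)$ is $\Lambda_\pi\Lambda_\sigma/(m!^2\bar\Lambda)$, and $\Pr[\bar\Lambda\le1/m]\le1/m$.

Fix $\eta\in(0,1)$ and put $j=\lceil\eta m\rceil$. For a uniform permutation $\tau$,

$$\Pr[Z\ge j]\le\frac1m+m\,\mathbb E\big[\nu^{\operatorname{cyc}(\tau)}\mathbb 1\{\tau\text{ has at least }j\text{ fixed points}\}\big].$$

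Take a union bound over the $j$ fixed points, and use $\sum_{\tau\in S_h}\nu^{\operatorname{cyc}(\tau)}=h!\binom{h+\nu-1}{h}\le h!\,2^{h+\nu}$. The expectation is then at most

$$2^{m+\nu}\,\frac{\nu^j}{j!}\le2^{m+\nu}\Big(\frac{e\nu}{j}\Big)^j=e^{-\omega(m)}.$$

Since $\eta$ is arbitrary, $\mathbb EZ=o(m)$.

Write $\rho_{ij}=\Pr[\pi(i)=j\mid U,W]$, so that $\mathbb EZ=\mathbb E\sum_{i,j}\rho_{ij}^2$. For a chosen set $F$ of $O(m)$ pairs, Cauchy–Schwarz gives

$$\mathbb E\sum_{(i,j)\in F}\rho_{ij}\le\sqrt{O(m)\,\mathbb EZ}=o(m).$$

This bound depends on $\mu$ and $M$ only through $\nu$. $\square$

### The planted forest

Theorems 2–4 use the same prior on graphs. Fix a large integer $\ell$, and form disjoint layers $V_1,\ldots,V_\ell$ of $m=\lfloor n/\ell\rfloor$ players each. Fewer than $\ell$ players are left over, and they are isolated. In each *gap*, between $V_t$ and $V_{t+1}$, plant an independent uniform perfect matching. Players in $V_2,\ldots,V_{\ell-1}$ are *interior*.

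Given the learned tree, call a player *misplaced* if it is interior and none of its learned edges is planted. If Lemma 1 applies to every gap, then the learned tree contains $o(n)$ planted edges in expectation, so

$$\mathbb E[\text{fraction of players who are not misplaced}]\le2/\ell+o(1). \tag{2}$$

It suffices to bound the accuracy on average over this prior.

### Theorem 2 (optimality of the curve)

*Proof.* Choose an integer $r\ge1$ with $1/2\le re^{-1/\kappa}<1$. For a large integer $k$, put

$$s=\lfloor kre^{-1/\kappa}\rfloor+1,\qquad p_0=s/k,\qquad p=p_0/r .$$

Then $1/2\le p_0\le1$ and $e^{-1/\kappa}<p\le e^{-1/\kappa}+1/k$. Call $a,b\in\mathbb Z_k$ *compatible* if $a+b\in\{0,\ldots,s-1\}$ modulo $k$.

**The game.** A strategy specifies the states of two *ports*, one facing each adjacent gap. The state of a port has four parts:

- a type $\tau\in\mathbb Z_k$;
- a table $\phi:\mathbb Z_k\to\mathbb Z_k$;
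- an answer $\alpha\in\mathbb Z_k$;
- a key $\omega\in\mathbb Z_r$.

This gives $q_0=(rk^{k+2})^2$ strategies. If $q>q_0$, every potential term involving a surplus strategy is zero.

A planted edge joins two ports, and its potential is

$$\mathbb 1\{\alpha=\phi'(\tau)\}+\mathbb 1\{\alpha'=\phi(\tau')\}+\mathbb 1\{\omega=\omega'\},$$

where primes refer to the second port. A port on no planted edge earns 1 for taking a fixed default state.

Contexts are drawn independently for each gap, as follows. Each of the two sides receives an independent uniform *secret* function $\mathbb Z_k\to\mathbb Z_k$. Each planted edge receives an independent uniform compatible pair of types. A port of type $a$ is prescribed the table that equals the opposite side's secret at arguments compatible with $a$, and equals 0 elsewhere. The context pays 2 for each port that uses its prescribed type and table.

**The data.** On a planted edge, a port can earn at least 4 by using its prescription, reading its answer from the opposite table, and matching the key. Without the prescription it earns at most 3. So at every equilibrium:

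- all prescriptions are followed;
- the keys on each edge agree;
- a port of type $a$ answers with the value at $a$ of its own side's secret.

Every deviation loses at least 1, so the distribution is realizable.

Adding the same element of $\mathbb Z_r$ to both keys of one edge preserves the potential and the initial distribution. It therefore preserves the law of the outcome given the context. Hence the final keys of the edges are independent and uniform, and independent of the types and secrets.

Reveal the training secrets to the learner. The data from a gap then amount to the pair $(\tau,\omega)$ at each of its ports, and different gaps are independent. On a planted edge, the two pairs have uniform marginals and are jointly uniform on a set of density $p$. So $\chi=1/p$. Since $p>e^{-1/\kappa}$, we have $\chi^M=o(m)$, and (2) holds.

**Accuracy of a misplaced player.** Fix the planted forest and the learned game, and draw a fresh example. Let $i$ be misplaced, with learned degree $d$. Suppose $d_-$ of its learned neighbors lie in the previous layer and $d_+$ lie in the next. Its best response depends only on $x_i$ and the actions of its learned neighbors.

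Consider the port of $i$ facing the next layer. Let $a$ be its type and $z$ its side's secret. The learned neighbors' ports in this gap lie on other planted edges. So the key of our port is uniform and independent of the visible information and of $z$.

The value $z(a)$ is visible in only two ways: a learned neighbor in the next layer has a type compatible with $a$, or a learned neighbor in the same layer has type $a$ in this gap. The first event has probability $g(d_+)$, where $g(j)=1-(1-p_0)^j$. The second has probability at most $d/k$. If neither occurs, $z(a)$ is conditionally uniform. The port is therefore predicted correctly with probability at most

$$\frac1r\min\Big\{1,\ g(d_+)+\frac{d+1}k\Big\}.$$

The same holds for the other port, with $d_-$ in place of $d_+$. The visible information splits into independent parts, one for each gap, so the optimal success probabilities multiply. The accuracy of $i$ is thus at most

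$$\frac{g(d_-)g(d_+)}{r^2}+\frac{2(d+1)}k .$$

We claim that $g(d_-)g(d_+)\le p_0^2(d-1)$. Since $p_0\ge1/2$, we have $g(j)\le p_0\min\{j,2\}$ and $g(2)\le\frac32p_0$. There are four cases.

- If $\min\{d_-,d_+\}=0$, the product is zero, and $d\ge1$.
- If $\min\{d_-,d_+\}=1$, the product is at most $p_0^2(d_-+d_+-1)$.
- If $d_-=d_+=2$, the product is at most $\frac94p_0^2$, and $d\ge4$.
- Otherwise, the product is at most $4p_0^2$, and $d\ge5$.

On a tree, the numbers $d_i-1$ are nonnegative and sum to $n-2$. Together with (2), this bounds the expected accuracy by

$$p^2+6/k+2/\ell+o(1).$$

Taking $k$ and $\ell$ large completes the proof. $\square$

### Theorem 3 (binary players)

*Proof.* The upper bound follows from Theorem 1 and $1-e^{-2/\kappa}\le2/\kappa$.

For the lower bound, let $\beta\in(0,1)$ solve $\kappa\beta^2=3(1-\beta)^3$. Then $\beta\le\sqrt{3/\kappa}\le1/10$.

**The game.** Take $\mathcal Y=\{0,1\}$ and $\theta_i(y_i)=y_i$, with $\theta_{ij}=-2y_iy_j$ on planted edges. The contexts $x_i(y_i)=4y_i$ and $x_i(y_i)=-4y_i$ force the actions 1 and 0, respectively. A player with $x_i=0$ is *free*, and prefers 1 exactly when no planted neighbor plays 1. All these preferences have margin at least 1.

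Give layer $V_t$ the color $t\bmod3$. Leftover players have no color. Each example draws a uniform color $c$ and, independently, one of two kinds.

- With probability $\beta$ it is *rigid*. Players of color $c$ are forced to 1, the other interior players are free, and everyone else is forced to 0. Each free player has a planted neighbor of color $c$, and so plays 0.
- With probability $1-\beta$ it is *sparse*. Each player of color $c$ or $c+1$ is free with probability $\beta$. These choices are independent, except that the two ends of a planted edge are never free together. Everyone else is forced to 0, so the free players play 1.

Each context has a unique equilibrium, and the distribution is realizable.

**Hidden edges.** Reveal the kind and color of every training example. The gaps are then independent, and gap $t$ is informed only by sparse examples of color $t\bmod3$. With high probability there are at most $M/3$ of these.

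In such an example, the free indicators on a planted edge have law $\mu(1,0)=\mu(0,1)=\beta$ and $\mu(0,0)=1-2\beta$. Thus

$$\chi(\mu)=1+\frac{\beta^2}{(1-\beta)^2},\qquad\chi(\mu)^{M/3}\le n^{1-\beta}=o(m),$$

and (2) holds.

**Errors.** Let $i$ be a misplaced player of color $c$ with learned degree at most 2. Consider three situations in which $i$ is free.

1. The example is rigid of color $c+1$. Then $i$ plays 0.
2. The example is rigid of color $c-1$. Then $i$ plays 0.
3. The example is sparse, $i$ is free, and all its learned neighbors play 0. Then $i$ plays 1.

The first two have probability $\beta/3$ each. The third has probability at least $(1-\beta)\frac{2\beta}3(1-2\beta)\ge\beta/3$. Each situation determines $x_i$ and the actions of all learned neighbors.

Suppose the error of $i$ is below $\beta/3$. Then $i$ is explained in all three situations. To distinguish the first two from the third, it needs one learned neighbor of color $c+1$ and one of color $c-1$. So it has degree 2. Moreover, its learned response is 0 whenever it is free and exactly one of these neighbors plays 1.

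In a sparse example of color $c$, player $i$ and its learned neighbor of color $c+1$ are both free with probability $\beta^2$, because they do not share a planted edge. Both then play 1, while the other learned neighbor plays 0, so $i$ is not explained. The same happens in sparse examples of color $c-1$, with the neighbors exchanged. The error of $i$ is therefore at least

$$\epsilon:=\tfrac23(1-\beta)\beta^2=\frac{2(1-\beta)^4}\kappa .$$

We have shown that a misplaced leaf has error at least $\beta/3\ge2\epsilon$, and that a misplaced player of degree 2 has error at least $\epsilon$. So every misplaced player has error at least $\epsilon(3-d_i)$.

Finally, $\sum_i(3-d_i)=n+2$ and each term is at most 2. By (2), the expected average error is at least $\epsilon(1-4/\ell-o(1))$. Since $(1-\beta)^4\ge1-4\sqrt{3/\kappa}>1-7/\sqrt\kappa$, a large $\ell$ gives the result. $\square$

### Theorem 4 (chance level without contexts)

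*Proof.* Write $q=r^2$, and use the game from Theorem 2 with keys only. A strategy is a pair in $\mathbb Z_r^2$, each planted edge pays 1 when its two keys agree, and there is no context.

As before, the distribution is realizable, and the keys of the planted edges are independent and uniform. Here $\chi=r$, and the hypothesis gives $r^M=o(n)$. So (2) holds.

The action of a misplaced player is uniform and independent of the actions of its learned neighbors. Its accuracy is therefore at most $1/q$. The expected accuracy of the learned game is at most $1/q+2/\ell+o(1)$, and $\ell$ is arbitrary. $\square$

### Theorem 5 (capacity)

*Proof.* Let $c_i=(y_i^1,\ldots,y_i^M)$ be the *column* of player $i$. The columns are independent and uniform in $\mathcal Y^M$.

**Step 1: the lower bound.** We show that a fitting game exists with high probability whenever $np^M\ge K\ln n$, for a large constant $K=K(q)$.

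If $q=2$, then $p=1/2$, and a union bound shows that with high probability every column equals some other column. Join each class of equal columns by a path whose edges pay 1 for agreement. This forest fits the sample.

Now let $q\ge3$ and $r=\lceil\sqrt q\rceil$, so that $2r-1\le q\le r^2$. Identify $\mathcal Y$ with $\{0,\ldots,q-1\}$, and define three digits in $\mathbb Z_r$:

$$u(a)=\lfloor a/r\rfloor,\qquad v(a)=a\bmod r,\qquad w(a)=u(a)+v(a).$$

Each of the pairs $(u,v)$ and $(u,w)$ determines $a$. For uniform $a$, every value of $v$ has probability at least $p$.

The pair $(u,v)$ takes the value $(0,j)$ for every $j$, and $(1,j)$ for every $j\le r-2$. So the bipartite support graphs of $(v,u)$ and $(v,w)$ are connected, and both pairs have maximal correlation at most some $\rho=\rho(q)<1$. Here maximal correlation is the largest correlation between a function of the first variable and a function of the second. By Witsenhausen's theorem [20], it is unchanged when we take $M$ independent copies of a pair.

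Apply the digits to $c_i$ coordinatewise, obtaining strings $U_i,V_i,W_i$ in $\Omega=\mathbb Z_r^M$. Note that $|\Omega|\le p^{-M}\le n$. For $Z\subset\Omega$ with $1\le|Z|\le|\Omega|/2$,

$$\mathbb E\big(\mathbb 1_Z(V_i)-\mathbb 1_Z(U_i)\big)^2\ge(1-\rho)\operatorname{Var}\mathbb 1_Z(V_i)\ge\tfrac12(1-\rho)|Z|p^M .$$

The same holds with $W_i$ in place of $U_i$. For large $K$, the probability that $\lfloor n/3\rfloor$ independent edges of either form all fail to cross the cut $Z$ is at most $n^{-2|Z|}$. There are at most $n^j$ cuts with $|Z|=j$.

Split the players into three fixed groups of nearly equal size. With high probability:

- the edges $\{U_i,V_i\}$ of the first group connect $\Omega$;
- the edges $\{V_i,W_i\}$ of the second group connect $\Omega$;
- the third group contains four distinct players with $c_e=c_{e'}$ and $c_h=c_{h'}$.

The last item is the birthday bound, since $q^M\le p^{-2M}=o(n^2)$.

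Form a multigraph on $\Omega$ with an edge $\{U_i,V_i\}$ for each of the other $n-4$ players. For a player in the second group, replacing this edge by $\{U_i,W_i\}$ changes the degree parities exactly as adding the edge $\{V_i,W_i\}$ would. Those edges connect $\Omega$, so suitable replacements flip the parities of any chosen set of even size.

Choose the replacements so that the set of odd vertices is $\{U_e\}\triangle\{U_h\}$. The first group keeps the multigraph connected, so it has an Euler trail from $U_e$ to $U_h$.

Arrange the players in a path: first $e'$ and $e$, then the players in trail order, then $h$ and $h'$. The two end edges pay 1 when their players' actions agree. Every other edge of the path corresponds to a vertex visited by the trail, and pays 1 when the two digits meeting at that vertex agree. Players $e$ and $h$ use the digit $u$.

Every training profile collects all $n-1$ payments. A deviation by $e,e',h$ or $h'$ loses the payment on an end edge. A deviation by any other player changes one of its two digits, and so also loses a payment. The game therefore fits the sample.

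**Step 2: fitting trees have few leaves.** Put $\lambda=n^2q^{-M}$. In a fitting game, fix for each player a best response rule, defined on all inputs by breaking ties in a fixed order. The player's column is this rule applied coordinatewise to its neighbors' columns.

The expected number of ordered pairs of distinct players in which one column is a coordinatewise function of the other is at most $q^q\lambda$. By Markov's inequality, with high probability every fitting tree has at most $\lambda\ln n$ leaves.

In a tree with $L$ leaves, the degrees of the nodes of degree at least 3 sum to at most $3L$. Hence only $O(\lambda\ln n)$ players lie within distance 4 of a node whose degree is not 2.

**Step 3: almost all rules satisfy (1).** Put $\gamma=1/(2q^3\ln q)$, and suppose $M\ge(2-\gamma)\log_q n$. Then $\lambda\le n^\gamma$ and $e^{-M/q^3}\le n^{-3\gamma}$.

Consider five consecutive players, numbered $-2,\ldots,2$, of whom the middle three have degree 2. Write their rules as $g_{-1},g_0,g_1$, with the left neighbor as first argument. Call player 0 *exact* if (1) holds.

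If (1) fails at some triple $(a,b,c)$, then the columns $c_{-2},c_0,c_2$ must avoid this triple in every coordinate. These three columns also determine $c_{-1}$ and $c_1$. The expected number of five-tuples of players that admit such rules is therefore at most

$$q^{3q^2}\,n^5\,(1-q^{-3})^M\,q^{-2M}\le q^{3q^2}\,n\lambda^2e^{-M/q^3}=O(n^{1-\gamma}).$$

Call a player *regular* if everyone within distance 4 has degree 2 and everyone within distance 3 is exact. By Step 2 and Markov's inequality, with high probability

$$\text{in every fitting game, all but }O(n^{1-\gamma}\ln n)\text{ players are regular.} \tag{3}$$

**Step 4: the structure around a regular player.** Number the path so that the regular player is 0. For $-3\le j\le2$, define two relations between the actions at positions $j$ and $j+1$:

$$R_j^{\to}=\{(b,g_{j+1}(b,c)):b,c\in\mathcal Y\},\qquad R_j^{\leftarrow}=\{(g_j(a,b),b):a,b\in\mathcal Y\}.$$

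Exactness at $j$ gives $R_j^\to\subseteq R_j^\leftarrow$, and exactness at $j+1$ gives the reverse inclusion. Call the common relation $R_j$, and let $A_j$ be its 0–1 matrix. In every training example, the actions at $j$ and $j+1$ lie in $R_j$.

Let $-2\le j\le2$, and fix any $a,c\in\mathcal Y$. The element $b=g_j(a,c)$ satisfies $(a,b)\in R_{j-1}$ and $(b,c)\in R_j$. Conversely, if $b$ has these two properties, then $a=g_{j-1}(a',b)$ and $c=g_{j+1}(b,c')$ for some $a',c'$. Exactness at $j$ then forces $b=g_j(a,c)$. Therefore

$$A_{j-1}A_j=J,$$

where $J$ is the all-ones matrix.

Associativity gives $A_{j-1}J=A_{j-1}A_jA_{j+1}=JA_{j+1}$ for $-2\le j\le1$. So $A_{j-1}$ has constant row sums and $A_{j+1}$ has constant column sums. It follows that $A_{-1}$ and $A_0$ each have all row and column sums equal, say to $s_{-1}$ and $s_0$. From $A_{-1}A_0=J$ we get $s_{-1}s_0=q$, so one of these integers is at most $s:=\lfloor\sqrt q\rfloor$.

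Call two distinct players *partners* if all $M$ of their action pairs lie in a single relation whose row and column sums are at most $s$. This notion depends only on the data. We have shown that **every regular player has a partner**.

Given one player's column, the other players are its partners independently, each with probability at most

$$\psi=2^{q^2}(s/q)^M .$$

**Step 5: proof of (b).** Take $M=\lceil(2-\gamma)\log_q n\rceil$. Since $q$ is not a square, $s^2\le q-1$. Hence

$$n\psi\le2^{q^2}\sqrt\lambda\,e^{-M/(2q)}=O(n^{\gamma/2-3\gamma})=o(1).$$

With high probability only $o(n)$ players have partners. By (3) and Step 4, no game fits the sample. So $C_{n,q}\le M-1$.

**Step 6: proof of (a).** Let $q=r^2$, so that $s=r$ and $p=1/r$. Step 1 gives the lower bound.

For the upper bound, take the smallest $M$ with $n\psi\le\frac\gamma4\ln n$. Then $M=\log_r(n/\ln n)+O(1)$, and (3) applies for large $n$. Let $X$ count the players without partners. For large $n$,

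$$\mathbb EX\ge n(1-\psi)^n\ge ne^{-2n\psi}\ge n^{1-\gamma/2}.$$

Resampling one column changes $X$ by at most $1+D+D'$, where $D$ and $D'$ count that player's partners before and after. Both are stochastically dominated by $\operatorname{Bin}(n,\psi)$. The Efron–Stein inequality therefore gives $\operatorname{Var}X=O(n\ln^2n)$.

So $X\ge\frac12n^{1-\gamma/2}$ with high probability. This exceeds the number of exceptions allowed by (3), and by Step 4 no game fits the sample.

**Step 7: proof of (c).** Step 1 gives the lower bound. Fix $\epsilon\in(0,1)$ and take $M=\lceil(1+\epsilon)\log_2n\rceil$, so that $\lambda\le n^{1-\epsilon}$.

Call a column *balanced* if its number of ones is within $M^{2/3}$ of $M/2$. With high probability only $o(n)$ columns are unbalanced. By Step 2, in any fitting tree all but $o(n)$ players have degree 2, a balanced column, and two neighbors with balanced columns.

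The rule of such a player is a threshold function of two bits. It is therefore a constant, a literal, or a conjunction or disjunction of two literals. In each case, the player and one of its neighbors never display some pair of actions.

After complementing one or both of these two columns if necessary, the ones of the first are contained in the ones of the second. Both columns are balanced, so they then differ in at most $2M^{2/3}$ coordinates.

For a fixed pair of players, this has probability at most $2^{-M+o(M)}$. The expected number of such pairs is at most $n^{1-\epsilon+o(1)}$, whereas a fitting game needs at least $n/2-o(n)$ of them. With high probability no game fits, and $\epsilon$ is arbitrary. $\square$
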